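# The Optimal Gap of Convex Quadratic Relaxations over Stiefel Manifolds, with an Application to Approximating the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite relaxations of orthogonality constraints are often replaced by cheaper convex quadratic ones. We determine how much accuracy this must cost. Let a convex set contain all $n\times m$ matrices with orthonormal columns, and let it be described, independently of the objective, by $N$ convex quadratic inequalities in any number of auxiliary variables. For $m^2\le N\le e^m$, the smallest worst-case factor by which such a set overestimates linear objectives is $\Theta(\sqrt{m/\log N})$. A constant factor therefore requires $e^{\Omega(m)}$ inequalities, although one linear matrix inequality is exact. We also prove lower bounds for semidefinite blocks of any given order and for random quadratic objectives. As an application, a polytope that contains the $n\times n$ density matrices and has at most a constant times their Gaussian width has extension complexity $e^{\Omega(n)}$. This exponent is optimal and improves Fawzi's exponent $n^{1/3}$. The proofs rest on an exact decomposition of noisy convolutions on the Boolean cube.

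## 1 Introduction

We study convex relaxations of the problem

$$\underset{P\in\mathbb R^{n\times m}}{\text{maximize}}\quad \langle B,P\rangle+\langle M,PP^\top\rangle \tag{1a}$$

$$\text{subject to}\quad P^\top P=I_m, \tag{1b}$$

where $n\ge m$, and $B\in\mathbb R^{n\times m}$ and the symmetric matrix $M$ are given. Its feasible set is the Stiefel manifold $\mathcal S_{n,m}$. The problem underlies principal component analysis, spectral clustering and Procrustes fitting, and it is NP-hard in general [Shu, 2026]. If either $B$ or $M$ vanishes, it has a small exact semidefinite programming (SDP) formulation.

Large semidefinite constraints are expensive. [Zohrizadeh *et al.*, 2019] therefore relax (1b) by convex quadratic inequalities, and recover feasible points through a sequence of penalized problems. Related substitutes for the semidefinite cone are developed in [Ahmadi and Majumdar, 2019]. It is natural to ask whether a better choice of quadratic inequalities could match the accuracy of SDP. Auxiliary variables make this question difficult, since they can save exponentially many constraints, as they do for polyhedral approximations of the Euclidean ball [Ben-Tal and Nemirovski, 2001].

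The closest lower bounds concern the semidefinite cone. [Braun *et al.*, 2012] exhibit a convex set with a small semidefinite lift that has no small and very accurate linear approximation. [Fawzi, 2021] treats constant factors. He shows that a polytope containing the density matrices, with at most twice their Gaussian width, has extension complexity at least $\exp(cn^{1/3})$. The slack matrix in that proof is, up to scaling, also a slack matrix for the spectral norm ball, which is the convex hull of the Stiefel manifold. [Song and Parrilo, 2021] extend the bound to $\exp(c\min\{n^{1/3},\sqrt{n/k}\})$ semidefinite blocks of order $k$. Both papers leave the true exponent open. Their method comes from work on the vector-in-subspace communication problem [Klartag and Regev, 2011], whose complexity is now known to be $\Theta(\sqrt n)$ [Raz, 1999; Wang, 2026]. The exponent that we obtain is linear in the dimension.

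Another line of work approximates non-negative functions by sums of non-negative functions of few variables [Chan *et al.*, 2016; Göös *et al.*, 2016; Kothari *et al.*, 2017]. We follow this strategy. Exponential and nearly exponential lower bounds for combinatorial problems have recently been proved for semidefinite formulations as well [Kothari and Lin, 2026; Preprint, 2026]. No bound of that kind can hold for our instances, because SDP solves them exactly.

### 1.1 Contributions

Our results concern relaxations that are chosen before the objective is known. They may use $N$ convex quadratic inequalities or semidefinite constraints of order at most $k$, together with any number of auxiliary variables and linear equations. Write

$$D(k,N)\triangleq k+k^{2/3}\log N. \tag{2}$$

For $N\ge m$, every such relaxation overestimates most rank-one linear objectives by a factor $\Omega(\sqrt{m/D(k,N)})$. Explicit constructions match this bound up to an absolute constant in two regimes:

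- For convex quadratic relaxations with $m^2\le N\le e^m$, the optimal factor is $\Theta(\sqrt{m/\log N})$. It is attained without auxiliary variables.
- For $N\ge nm$ and $\log^3N\le k\le m$, the optimal factor is $\Theta(\sqrt{m/k})$.

For $n\ge2m$ and $N\ge n$, we prove a similar lower bound for random quadratic objectives. Its case $m=1$ gives the optimal exponent in Fawzi's Gaussian width problem.

The main tool is Lemma 1. After a constant amount of noise, the convolution of two non-negative functions on the Boolean cube is exactly a non-negative combination of subcube indicators. The weights are controlled by the $L^2$ norms of the two functions, with no dependence on the dimension of the cube.

### 1.2 Notation

We write $\mathbb S_n$ for the real symmetric matrices of order $n$, and $\mathbb S_n^+$ for the positive semidefinite ones. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm. Entrywise products are written with $\circ$, and $W_J$ is the principal submatrix of $W$ indexed by $J$.

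Expectations over finite sets are uniform, and $\|f\|_2=(\mathbb Ef^2)^{1/2}$. A function on $\{\pm1\}^\nu$ has the Fourier expansion $f(z)=\sum_J\hat f(J)z^J$, where $z^J=\prod_{i\in J}z_i$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 Problem Formulation

With a new variable $X$ in place of $PP^\top$, problem (1a)–(1b) becomes linear optimization over

$$\mathcal L_{n,m}\triangleq\{(P,PP^\top)\mid P\in\mathcal S_{n,m}\}.$$

### 2.1 Convex Relaxations

**Definition 1.** *Let $k,N\ge2$ be integers. A $(k,N)$-relaxation is a set $\mathcal R\supseteq\mathcal L_{n,m}$ of the form*

$$\mathcal R=\{\pi(w)\mid \ell_i(w)\in\mathcal K_i,\ i=1,\dots,N\}, \tag{3}$$

*where $w$ ranges over an affine space of any finite dimension, $\pi$ and the $\ell_i$ are affine maps, and each $\mathcal K_i$ is either a second-order cone of any dimension or a positive semidefinite cone of order at most $k$.*

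A linear or convex quadratic inequality is one second-order cone constraint. The case $k=2$ therefore includes all linear, second-order cone and convex quadratically constrained formulations. A relaxation involving only $P$, or only $X$, is covered by leaving the other variable free. Redundant constraints can always be added to increase $N$.

**Definition 2.** *The relaxed value of (1a)–(1b) and the gap of $\mathcal R$ are*

$$h_{\mathcal R}(B,M)\triangleq\sup_{(P,X)\in\mathcal R}\{\langle B,P\rangle+\langle M,X\rangle\},\qquad \gamma(\mathcal R)\triangleq\sup_{(P,X)\in\mathcal R}\|P\|.$$

*Let $\gamma^*(k,N)$ be the infimum of $\gamma(\mathcal R)$ over all $(k,N)$-relaxations.*

**Remark 1.** *The convex hull of $\mathcal S_{n,m}$ is $\{P\mid\|P\|\le1\}$, and for $M=0$ the optimal value of (1a)–(1b) is $\|B\|_*$. Hence $\gamma(\mathcal R)$ is the worst ratio of relaxed value to true value over linear objectives. The constraint $I_m-P^\top P\succeq0$ is one linear matrix inequality of order $n+m$, and it has gap one.*

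## 3 Size and Accuracy

We begin with linear objectives. For unit vectors $u$ and $v$, the maximum of $u^\top Pv$ over the Stiefel manifold is one.

**Theorem 1.** *Let $\mathcal R$ be a $(k,N)$-relaxation with $N\ge m$. If $u\in\mathbb R^n$ and $v\in\mathbb R^m$ are independent uniformly random unit vectors, then with probability at least $1-1/N$,*

$$h_{\mathcal R}(uv^\top,0)\ge c\sqrt{\frac{m}{D(k,N)}}. \tag{4}$$

*In particular, $\gamma^*(k,N)\ge c\sqrt{m/D(k,N)}$.*

*Proof.* Deferred to Section 5. □

In many applications $m$ is small and $n$ is large. The next theorem shows that the loss then appears in the quadratic term. A *random sign matrix* is a symmetric matrix with zero diagonal and independent uniform $\pm1$ entries above the diagonal.

**Theorem 2.** *Let $n\ge2m$, let $\mathcal R$ be a $(k,N)$-relaxation with $N\ge n$, and let $M\in\mathbb S_n$ be a random sign matrix. With probability at least $1-1/N$,*

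$$h_{\mathcal R}(0,M)\ge c\,n\sqrt{\frac{m}{D(k,N)}}. \tag{5}$$

*With probability at least $1-4^{-n}$, the optimal value of (1a)–(1b) for $B=0$ is at most $m\|M\|\le10m\sqrt n$.*

*Proof.* Deferred to Section 5. □

### 3.1 Matching Relaxations

The upper bounds come from dividing the coordinates into groups, and treating each group by a net or by small semidefinite blocks.

**Theorem 3.** *Let $k,N\ge2$.*

1. *If $N\ge m^2$, there is a relaxation given by at most $N$ convex quadratic inequalities in $P$ alone, with gap at most $C\max\{1,\sqrt{m/\log N}\}$.*
2. *If $N\ge nm$, there is a $(k,N)$-relaxation with gap at most $\sqrt{\lceil m/(k-1)\rceil}$.*
3. *If $N\ge n^2$, there is a $(k,N)$-relaxation such that, for every $M\in\mathbb S_n$,*
$$h_{\mathcal R}(0,M)\le Cm\|M\|\max\Big\{1,\sqrt{\frac{n}{m+k+\log N}}\Big\}.$$

*Proof.* Deferred to Section 5. □

Combining Theorems 1 and 3 gives the optimal gap.

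**Corollary 1.** *With absolute implied constants,*

$$\gamma^*(2,N)=\Theta\big(\sqrt{m/\log N}\big)\qquad\text{if } m^2\le N\le e^m, \tag{6a}$$

$$\gamma^*(k,N)=\Theta\big(\sqrt{m/k}\big)\qquad\text{if } N\ge nm\text{ and }\log^3N\le k\le m. \tag{6b}$$

**Remark 2.** *By Theorem 1, a bounded gap requires $D(k,N)=\Omega(m)$. For bounded $k$, this means $N=e^{\Omega(m)}$. For $N$ polynomial in $m$, it means $k=\Omega(m)$, because $k^{2/3}\log N\le k+\log^3N$. For fixed $m$ and $k$, and $n^2\le N\le e^n$, part 3 of Theorem 3 shows that (5) also has the correct order.*

## 4 Applications

### 4.1 Application I: The Relaxation of Zohrizadeh et al.

Let $\mathcal V_o$ be the cone of matrices $H\in\mathbb S_o$ with $H_{ii}+H_{jj}\ge2|H_{ij}|$ for all $i,j$. The convex quadratic relaxation of [Zohrizadeh *et al.*, 2019] is

$$I_m-P^\top P\in\mathcal V_m,\qquad X-PP^\top\in\mathcal V_n,\qquad \operatorname{tr}X=m. \tag{7}$$

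It has $m^2+n^2$ inequalities. For $m\ge2$, its gap lies between $\sqrt{m/2}$ and $\sqrt{(m+1)/2}$. The lower bound is attained by $P=e_1\mathbf 1^\top/\sqrt2$ and $X=PP^\top+\frac m{2n}I_n$. For the upper bound, let $G=P^\top P$. Then $G_{ii}\le1$, and for $i\ne j$,

$$2|G_{ij}|\le2-G_{ii}-G_{jj}\le2-2|G_{ij}|.$$

Thus $|G_{ij}|\le1/2$, and Gershgorin's theorem gives $\|G\|\le(m+1)/2$.

By Theorem 1, no convex quadratic relaxation of size polynomial in $n$ improves the gap of (7) by more than a factor $O(\sqrt{\log n})$. When $n^2\le e^m$, Theorem 3 achieves that improvement with $n^2$ inequalities.

The sequential method of that paper changes the objective in each round and keeps the feasible set fixed. Our results do not prevent it from finding good feasible points. They limit the bounds on the global optimum that can be certified from that set.

### 4.2 Application II: Approximating the Semidefinite Cone

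Let $\mathcal D_n=\{X\in\mathbb S_n^+\mid\operatorname{tr}X=1\}$, with $n\ge2$. The Gaussian width of $\mathcal Q\subseteq\mathbb S_n$ is $w(\mathcal Q)=\mathbb E\sup_{X\in\mathcal Q}\langle G,X\rangle$, where $G$ is standard Gaussian in $\mathbb S_n$. It is standard that $w(\mathcal D_n)\le\sqrt{2n}$.

**Corollary 2.** *If $\mathcal Q\supseteq\mathcal D_n$ has a description of the form (3) with $N\ge n$, then $w(\mathcal Q)\ge cn/\sqrt{D(k,N)}$. In particular, for $K\ge1$, a polytope $\mathcal Q\supseteq\mathcal D_n$ with $w(\mathcal Q)\le Kw(\mathcal D_n)$ has extension complexity at least $\exp(cn/K^2)$.*

*Proof.* Let $M$ be the sign matrix formed from the off-diagonal entries of $G$. Then $\mathbb E[G\mid M]=M/\sqrt\pi$, so Jensen's inequality gives

$$w(\mathcal Q)\ge\pi^{-1/2}\,\mathbb E\sup_{X\in\mathcal Q}\langle M,X\rangle.$$

The supremum is non-negative, since $I_n/n\in\mathcal Q$. Theorem 2 with $m=1$ and $\mathcal R=\mathbb R^n\times\mathcal Q$ proves the first claim. A lift of a polytope containing $\mathcal D_n$ has at least $n$ facets by a dimension count. The second claim thus follows with $k=2$. □

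For each fixed $K>1$, such polytopes exist with $e^{O(n)}$ vertices [Aubrun and Szarek, 2017], so the order of the exponent is optimal. For blocks of order $k\le cn/K^2$, Corollary 2 gives $\log N\ge cn/(K^2k^{2/3})$, which strengthens the Gaussian width bound of [Song and Parrilo, 2021].

## 5 Proofs

A small relaxation expresses its slack function as a short sum of inner products in the cones $\mathcal K_i$. We construct a linear functional that cannot be very negative on any such term, but is very negative on the slack function of an accurate relaxation. Five lemmas precede the proofs of the theorems.

Fix $\nu\ge2$. For $J\subseteq\{1,\dots,\nu\}$ and $s\in\{\pm1\}^J$, let

$$e_{J,s}(z)\triangleq\prod_{i\in J}(1+s_iz_i).$$

This is the indicator of a subcube, scaled to have mean one.

**Lemma 1.** *To each $f:\{\pm1\}^\nu\to[0,\infty)$ one can assign numbers $a_J(f)\ge0$, with $\sum_Ja_J(f)^2=\|f\|_2^2$, such that the following holds. For all $f,g\ge0$, there are coefficients $c_{J,s}\ge0$ satisfying*

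$$\sum_J9^{-|J|}\hat f(J)\hat g(J)z^J=\sum_{J,s}c_{J,s}\,e_{J,s}(z), \tag{8a}$$

$$\sum_sc_{J,s}\le4^{-|J|}a_J(f)\,a_J(g)\qquad\text{for every }J. \tag{8b}$$

*Proof.* Write $f=f_0+x_1f_1$, where $f_0$ and $f_1$ depend on the remaining coordinates. Since $f\ge0$, we have $|f_1|\le f_0$. For $\epsilon=\pm1$, define the non-negative functions

$$U^{0,\epsilon}f=\frac{f_0+\epsilon|f_1|/3}{\sqrt2},\qquad U^{1,\epsilon}f=\frac{\sqrt8}3\max\{\epsilon f_1,0\}.$$

The squares of these four functions add up pointwise to $f_0^2+f_1^2$. Their squared norms therefore add up to $\|f\|_2^2$. Moreover,

$$f_0\otimes g_0+\frac{z_1}9f_1\otimes g_1=\sum_\epsilon U^{0,\epsilon}f\otimes U^{0,-\epsilon}g+\frac18\sum_{\epsilon,\epsilon'}(1+\epsilon\epsilon'z_1)\,U^{1,\epsilon}f\otimes U^{1,\epsilon'}g. \tag{9}$$

Indeed, the first sum is $f_0\otimes g_0-\frac19|f_1|\otimes|g_1|$, and the remaining term is $\frac19(|f_1|\otimes|g_1|+z_1f_1\otimes g_1)$.

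Denote the left side of (8a) by $T(f,g)$. It is bilinear, and

$$T(f,g)=T(f_0,g_0)+\tfrac{z_1}9\,T(f_1,g_1),$$

where the terms on the right involve only the remaining coordinates. We may therefore apply (9) to the coordinates one after another.

For $\epsilon\in\{\pm1\}^\nu$, let $f[J,\epsilon]\ge0$ be the number obtained from $f$ by applying, for $i=1,\dots,\nu$ in turn, $U^{1,\epsilon_i}$ if $i\in J$ and $U^{0,\epsilon_i}$ otherwise. The result is

$$T(f,g)=\sum_J8^{-|J|}\sum_{\epsilon,\epsilon'}f[J,\epsilon]\,g[J,\epsilon']\prod_{i\in J}(1+\epsilon_i\epsilon_i'z_i),$$

where the inner sum runs over pairs with $\epsilon_i'=-\epsilon_i$ for all $i\notin J$. This proves (8a).

Set $a_J(f)^2=\sum_\epsilon f[J,\epsilon]^2$. Each step preserves the sum of squared norms, so $\sum_Ja_J(f)^2=\|f\|_2^2$. For fixed $J$, each $\epsilon$ and each $\epsilon'$ occurs in $2^{|J|}$ pairs. The Cauchy–Schwarz inequality bounds the sum of $f[J,\epsilon]g[J,\epsilon']$ over these pairs by $2^{|J|}a_J(f)a_J(g)$, which proves (8b). □

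We next define the functional. It uses signs of locally defined Gaussian vectors, as in the Sherali–Adams solutions of [Charikar *et al.*, 2009].

Let $W\in\mathbb S_\nu$ be a random sign matrix. For an integer $r\ge1$, call $J$ *$r$-regular* if $|J|\le r$ and $\|W_J\|\le10\sqrt r$. Regularity passes to subsets of $J$ and to larger values of $r$. For every fixed $J$ with $|J|\le r$,

$$\Pr[J\text{ is not }r\text{-regular}]\le2\cdot9^re^{-25r/4}\le4^{-r}. \tag{10}$$

To see this, bound $\|W_J\|$ by twice the maximum of $|v^\top W_Jv|$ over a $1/4$-net of at most $9^r$ unit vectors. Hoeffding's inequality gives $\Pr[|v^\top W_Jv|>t]\le2e^{-t^2/4}$ for each of them.

Fix an integer $d\ge2$ and put $\sigma=1/(20\sqrt d)$. Define a linear functional $L_W$ on functions of $z$ as follows. If $J$ is $d$-regular, let

$$L_W(z^J)=\mathbb E\prod_{i\in J}\operatorname{sign}\xi_i,\qquad \xi\sim\mathcal N(0,I+\sigma W_J).$$

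Otherwise let $L_W(z^J)=0$. Then $L_W(1)=1$, and

$$|L_W(e_{J,s})|\le2^{|J|}\qquad\text{for all }J, \tag{11a}$$

$$0\le L_W(e_{J,s})\le\exp(r^{3/2}/\sqrt d)\qquad\text{if $J$ is $r$-regular and }r\le d, \tag{11b}$$

$$L_W(z_iz_j)=\kappa W_{ij}\quad(i\ne j),\qquad\kappa=\tfrac2\pi\arcsin\sigma\ge\frac1{10\pi\sqrt d}. \tag{11c}$$

Inequality (11a) holds because $|L_W(z^J)|\le1$. Identity (11c) is the arcsine formula, since all pairs are $d$-regular.

For (11b), the Gaussian laws are consistent under passing to subsets. Hence $L_W(e_{J,s})=2^{|J|}\Pr[\operatorname{sign}\xi=s]$. The covariance has its spectrum in $[1-\eta,1+\eta]$, where $\eta=\frac12\sqrt{r/d}\le\frac12$. The density of $\xi$ is thus at most $(\frac{1+\eta}{1-\eta})^{|J|/2}\le e^{2\eta r}$ times the density of $\mathcal N(0,(1+\eta)I)$. The latter gives every orthant mass $2^{-|J|}$.

A *kernel* is a function $S(W,x,y)$ with $x,y\in\{\pm1\}^\nu$. Define

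$$S_W(z)\triangleq\mathbb E_xS(W,x,x\circ z),\qquad\Lambda(S)\triangleq\mathbb E_W\sum_J9^{-|J|}\,\widehat{S_W}(J)\,L_W(z^J). \tag{12}$$

**Lemma 2.** *Let $S=f(W,x)g(y)$ with $f,g\ge0$. For every integer $1\le r\le d$,*

$$-2^{-d}\|f\|_2\|g\|_2\ \le\ \Lambda(S)\ \le\ e^{r^{3/2}/\sqrt d}\;\mathbb Ef\;\mathbb Eg+2^{-r}\|f\|_2\|g\|_2. \tag{13}$$

*Proof.* Put $f_W=f(W,\cdot)$. Then $\widehat{S_W}(J)=\hat f_W(J)\hat g(J)$, and Lemma 1 gives

$$\Lambda(S)=\mathbb E_W\sum_{J,s}c_{J,s}(W)\,L_W(e_{J,s}).$$

By (8b) and (11a), the sets that are not $r$-regular contribute, in absolute value, at most

$$\mathbb E_W\!\!\sum_{J\text{ not }r\text{-regular}}\!\!2^{-|J|}a_J(f_W)a_J(g)\le\|f\|_2\Big(\sum_Ja_J(g)^2\,4^{-|J|}\Pr[J\text{ is not }r\text{-regular}]\Big)^{1/2}.$$

Here we used the Cauchy–Schwarz inequality and the fact that $a_J(g)$ does not depend on $W$. If $|J|>r$, then $4^{-|J|}\le4^{-r}$. If $|J|\le r$, then (10) applies. The right side is therefore at most $2^{-r}\|f\|_2\|g\|_2$.

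Taking $r=d$ and using the non-negativity in (11b) proves the lower bound. Averaging (8a) over $z$ shows that $\sum_{J,s}c_{J,s}(W)=\mathbb Ef_W\,\mathbb Eg$. Together with (11b), this proves the upper bound. □

A *cone kernel* is a kernel $\langle F(W,x),H(y)\rangle$, where $F$ and $H$ take values in one of the cones allowed in Definition 1. The next lemma extends the lower bound in (13) to cone kernels. Its first step is a rescaling in the spirit of [Briët *et al.*, 2015].

**Lemma 3.** *Let $k\ge2$ and $r\ge1$ be integers, and let $d\ge5(k+k^{2/3}r)$. Every cone kernel $S$ with $S\le\Delta$ satisfies*

$$\Lambda(S)\ge-\mathbb ES-12\nu^2\,2^{-r/2}\Delta. \tag{14}$$

*Proof.* Put $\delta=2^{-r/2}$. We first show that semidefinite factors satisfy

$$\Lambda(S)\ge-\mathbb ES-2\delta\Delta. \tag{15}$$

*Rescaling.* Assume $F\not\equiv0$, and compress $F$ and $H$ to the span of the ranges of all values of $F$. For the proof of (15), let $k\ge1$ denote the resulting order. The hypothesis on $d$ still holds.

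Let $F^*$ maximize the determinant over the convex hull of the values of $F$. First-order optimality gives $\operatorname{tr}((F^*)^{-1}F)\le k$ everywhere. A substitution $F\mapsto ZFZ^\top$, $H\mapsto Z^{-\top}HZ^{-1}$ preserves $S$, so we may assume $\mathbb EF+\delta F^*=I$. Then $(F^*)^{-1}\succeq\delta I$, and $\operatorname{tr}H=\langle\mathbb EF,H\rangle+\delta\langle F^*,H\rangle$. It follows that

$$\mathbb E\operatorname{tr}F\le k,\qquad\operatorname{tr}F\le k/\delta,\qquad\mathbb E\operatorname{tr}H\le\mathbb ES+\delta\Delta,\qquad\operatorname{tr}H\le2\Delta. \tag{16}$$

*Reduction to scalar factors.* Let $\psi$ be a uniformly random unit vector in $\mathbb R^k$. For a unit vector $\phi$ and an integer $j\ge1$, put $b_j=\mathbb E\langle\psi,\phi\rangle^{2j}$. Gaussian moments give

$$\mathbb E\big[\langle\psi,\phi\rangle^{2j}\psi\psi^\top\big]=b_j\,\frac{I+2j\phi\phi^\top}{k+2j},\qquad\frac1{b_j}=\prod_{i=1}^j\frac{k+2i-2}{2i-1}\le\binom{j+k}k.$$

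Take a spectral decomposition $F=\sum_a\lambda_a\phi_a\phi_a^\top$ at each $(W,x)$, and set

$$f_\psi=b_j^{-1}\sum_a\lambda_a\langle\psi,\phi_a\rangle^{2j},\qquad g_\psi=\psi^\top H\psi.$$

Then $0\le f_\psi\le k/(\delta b_j)$ and $0\le g_\psi\le2\Delta$, and

$$S=\Big(1+\frac k{2j}\Big)\mathbb E_\psi[f_\psi g_\psi]-\frac{\operatorname{tr}F\,\operatorname{tr}H}{2j}. \tag{17}$$

Choose $j=k\lceil e^\beta\rceil$, where $\beta=r^{3/2}/\sqrt d$. Apply the lower bound in (13) to the first term of (17), and the upper bound to $\operatorname{tr}F\operatorname{tr}H$. By (16),

$$\Lambda(S)\ge-\frac{3k\,2^{-d}}{b_j\,\delta}\Delta-\frac{\mathbb ES+\delta\Delta}2-\delta\Delta.$$

We have $1/b_j\le(e(1+j/k))^k\le(9e^\beta)^k$ and $k\beta\le k^{2/3}r/\sqrt5$. Hence $3k/b_j\le2^{5k+k^{2/3}r}$. The first error term is therefore at most $2^{-4r}\Delta/\delta\le\delta\Delta/2$, which proves (15).

*Second-order cones.* Write $F=(F_0,F')$ and $H=(H_0,H')$, with $\|F'\|\le F_0$ and $\|H'\|\le H_0$. Append one new coordinate for $F$ and a different one for $H$. This gives unit vectors $\phi(W,x)$ and $\chi(y)$ with $\langle F',H'\rangle=F_0H_0\langle\phi,\chi\rangle$. For a standard Gaussian vector $\zeta$,

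$$S=\tfrac12F_0H_0\|\phi+\chi\|^2=\mathbb E_\zeta S^\zeta,\qquad S^\zeta=\tfrac12F_0H_0\big(\langle\zeta,\phi\rangle+\langle\zeta,\chi\rangle\big)^2.$$

The last parenthesis is the inner product of $(\langle\zeta,\phi\rangle,1)$ and $(1,\langle\zeta,\chi\rangle)$. Thus $S^\zeta$ has semidefinite factors of order two.

Each value of $S^\zeta$ is the corresponding value of $S$ times the square of a standard Gaussian variable $\xi$. There are at most $2^{2\nu^2}$ values, and $\mathbb Ee^{\xi^2/4}=\sqrt2$. Jensen's inequality gives

$$\mathbb E_\zeta\max S^\zeta\le4\Delta\log\big(\sqrt2\cdot2^{2\nu^2}\big)\le6\nu^2\Delta.$$

Applying (15) to $S^\zeta$ and averaging over $\zeta$ proves (14). □

Both lower bounds will follow from the next statement.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $k\ge2$ and $N\ge\max\{2,\nu/2\}$. Let $A\in\mathbb S_\nu$ have zero diagonal and non-negative entries with sum $\alpha>0$. Suppose that $S\le2\alpha$ is a sum of at most $N+1$ cone kernels, and that*

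$$S_W(z)=p_W\big(V-z^\top(A\circ W)z\big) \tag{18}$$

*for a number $V$ and weights $p_W\ge0$ with $\mathbb Ep_W\ge1/(2N)$. Then $V>c_0\alpha/\sqrt{D(k,N)}$.*

*Proof.* Take $r=\lceil C\log(kN)\rceil$ and $d=\lceil5(k+k^{2/3}r)\rceil\le10kr$, and put $p=\mathbb Ep_W$. By (18) and (11c),

$$\mathbb ES=pV,\qquad\Lambda(S)=p\,(V-\kappa\alpha/81).$$

Each cone kernel is non-negative, so it is at most $2\alpha$. Summing (14) over the kernels and dividing by $p$ gives

$$2V\ge\alpha\Big(\frac1{2600\sqrt d}-384N^4\,2^{-r/2}\Big).$$

For a sufficiently large absolute constant $C$, the right side is at least $\alpha/(5200\sqrt d)$. Finally, $k^{2/3}\log k\le3k$ implies $d=O(D(k,N))$. □

The last lemma is the standard passage from lifts to factorizations [Yannakakis, 1991; Gouveia *et al.*, 2013].

**Lemma 5.** *Let $\mathcal R$ be as in (3), and let $\varphi$ be an affine function that is non-negative on $\mathcal R$. There are $\omega_0\ge0$ and $\omega_i\in\mathcal K_i$ such that, for every feasible $w$,*

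$$\varphi(\pi(w))=\omega_0+\sum_{i=1}^N\langle\ell_i(w),\omega_i\rangle.$$

*Proof.* Restrict $w$ to the affine hull of the feasible set. Replace each $\mathcal K_i$ by its smallest face containing $\ell_i(w)$ for all feasible $w$. A relative interior point of the feasible set is mapped into the relative interior of each face, so Slater's condition holds. Every face of a second-order or semidefinite cone is self-dual within its span. Conic duality therefore provides the required multipliers in these faces. □

*Proof of Theorem 1.* Let $\nu=2m$, and split $x=(x',x'')$ and $y=(y',y'')$ into halves. Let $W'$ be the upper right $m\times m$ block of $W$. By (10), the event $\mathcal G=\{\|W'\|\le15\sqrt m\}$ has probability at least $1/2$. Define

$$P(W,x)=\frac1{15\sqrt m}\begin{bmatrix}\operatorname{diag}(x')\,W'\operatorname{diag}(x'')\\0\end{bmatrix},\qquad u_y=\frac1{\sqrt m}\begin{bmatrix}y'\\0\end{bmatrix},\qquad v_y=\frac{y''}{\sqrt m}.$$

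For $W\in\mathcal G$, the matrix $P(W,x)$ lies in the convex hull of $\mathcal S_{n,m}$. It is therefore the first component of $\pi(w)$ for some feasible $w=w(W,x)$. With $z=x\circ y$,

$$u_y^\top P(W,x)\,v_y=z^\top(A\circ W)z,$$

where $A$ has entries $1/(30m^{3/2})$ in its two off-diagonal blocks and zeros elsewhere. Thus $\alpha=\sqrt m/15$.

Put $V=c_0\alpha/\sqrt{D(k,N)}\le\alpha$ and $\mathcal E=\{y\mid h_{\mathcal R}(u_yv_y^\top,0)\le V\}$. For each $y\in\mathcal E$, apply Lemma 5 to $V-u_y^\top Pv_y$. Set the factors to zero outside $\mathcal G$ and $\mathcal E$. This shows that

$$S(W,x,y)=\mathbf 1_{\mathcal G}(W)\,\mathbf 1_{\mathcal E}(y)\,\big(V-u_y^\top P(W,x)v_y\big)$$

is a sum of $N+1$ cone kernels. It is at most $2\alpha$, and it satisfies (18) with $p_W=\mathbf 1_{\mathcal G}(W)\Pr[\mathcal E]$. Lemma 4 forces $\Pr[\mathcal E]<1/N$.

For orthogonal matrices $Q_1$ and $Q_2$, the set $\{(Q_1^\top PQ_2,\,Q_1^\top XQ_1)\mid(P,X)\in\mathcal R\}$ is again a $(k,N)$-relaxation. Apply the conclusion to this set, and average over independent Haar-distributed $Q_1$ and $Q_2$. The vectors $Q_1u_y$ and $Q_2v_y$ are independent and uniform, which proves (4). □

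*Proof of Theorem 2.* We first find $P^0\in\mathcal S_{n,m}$ such that $X^0=P^0(P^0)^\top$ satisfies

$$\alpha\triangleq\sum_{i\ne j}|X^0_{ij}|\ge\frac{n\sqrt m}4. \tag{19}$$

Choose $P^0$ uniformly at random. The off-diagonal part of the first column of $X^0$ has length $\sqrt{X^0_{11}(1-X^0_{11})}$ and an independent uniform direction. This direction has expected $\ell_1$ norm at least $\sqrt{2(n-1)/\pi}$.

Also, $X^0_{11}$ is distributed as $a^2/(a^2+b^2)$, where $a$ and $b$ are the norms of independent standard Gaussian vectors in $\mathbb R^m$ and $\mathbb R^{n-m}$. This ratio is independent of $a^2+b^2$, so the expected length is $\mathbb Ea\,\mathbb Eb/n\ge\frac2{\pi n}\sqrt{m(n-m)}$. Summing over the columns gives

$$\mathbb E\alpha\ge(2/\pi)^{3/2}\sqrt{m(n-m)(n-1)}\ge n\sqrt m/4.$$

Fix a matrix $P^0$ satisfying (19).

Let $\nu=n$. Set $A_{ij}=|X^0_{ij}|$ for $i\ne j$, and $A_{ii}=0$. With the convention $\operatorname{sign}0=1$, define

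$$M(W,x)_{ij}=x_ix_jW_{ij}\operatorname{sign}X^0_{ij},\qquad P_y=\operatorname{diag}(y)P^0\in\mathcal S_{n,m}.$$

Then $M(W,x)$ is a random sign matrix, and $\langle M(W,x),P_yP_y^\top\rangle=z^\top(A\circ W)z$ for $z=x\circ y$.

Put $V=c_0\alpha/\sqrt{D(k,N)}$ and $\mathcal E=\{(W,x)\mid h_{\mathcal R}(0,M(W,x))\le V\}$. By Lemma 5,

$$S(W,x,y)=\mathbf 1_{\mathcal E}(W,x)\,\big(V-\langle M(W,x),P_yP_y^\top\rangle\big)$$

is a sum of $N+1$ cone kernels. This time the multipliers depend on $(W,x)$, and the feasible point depends on $y$. The kernel is at most $2\alpha$, and it satisfies (18) with $p_W=\mathbb E_x\mathbf 1_{\mathcal E}(W,x)$. Lemma 4 gives $\Pr[\mathcal E]<1/(2N)$, and (5) follows from (19). The bound on the true optimal value follows from (10) with $r=n$. □

*Proof of Theorem 3.* Suppose the coordinates of a unit vector $v$ are divided into $q$ groups, and let $v_1,\dots,v_q$ be its parts. Then

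$$\sum_{b=1}^q\|v_b\|\le\sqrt q. \tag{20}$$

*Part 1.* Let $s=\max\{1,\lfloor\frac12\log_5N\rfloor\}$, and divide the $m$ coordinates into $q=\lceil m/s\rceil$ groups of size at most $s$. In each group, take a $1/2$-net of the unit sphere with at most $5^s$ points. If $s=1$, take just one unit vector. The union $\mathcal H$ of these sets has at most $N$ points.

The unit ball of each group lies in $2\operatorname{conv}(\pm\mathcal H)$. By (20), every unit vector can therefore be written as

$$v=\sum_{\theta\in\mathcal H}t_\theta\theta,\qquad\sum_\theta|t_\theta|\le2\sqrt q. \tag{21}$$

The inequalities $\|P\theta\|^2\le1$, for $\theta\in\mathcal H$, hold on $\mathcal S_{n,m}$ and imply $\|P\|\le2\sqrt q$.

*Part 2.* Divide the columns of $P$ into $q=\lceil m/(k-1)\rceil$ blocks $P_b$, each of width at most $k-1$. Let $p_{bi}^\top$ be the rows of $P_b$. The condition $\|P_b\|\le1$ is equivalent to the existence of matrices $Y_{bi}$ with

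$$\begin{bmatrix}1&p_{bi}^\top\\p_{bi}&Y_{bi}\end{bmatrix}\succeq0\quad(i=1,\dots,n),\qquad\sum_iY_{bi}=I.$$

This uses $nq\le N$ blocks of order at most $k$, and (20) gives $\|P\|\le\sqrt q$.

*Part 3.* We give three relaxations, and use the one corresponding to the largest of $m$, $\log N$ and $k$.

First, the constraint $\|X\|_{\rm F}\le\sqrt m$ gives $\langle M,X\rangle\le\sqrt{mn}\,\|M\|$.

Second, construct $\mathcal H$ as in part 1 for $\mathbb R^n$, with $q=\lceil n/s\rceil$, and impose

$$X=\sum_{\theta\in\mathcal H}y_\theta\theta^\top,\qquad\|y_\theta\|\le t_\theta,\qquad\sum_\theta t_\theta=2m\sqrt q.$$

Applying (21) to each column of $P\in\mathcal S_{n,m}$ shows that $X=PP^\top$ is feasible. The constraints imply $\langle M,X\rangle\le2m\sqrt q\,\|M\|$.

Third, divide the columns of $X$ into $q=\lceil n/(k-1)\rceil$ blocks $X_b$ of width at most $k-1$, and impose $\sum_b\|X_b\|_*\le m\sqrt q$. This holds for $X=PP^\top$ by (20), and it implies $\langle M,X\rangle\le m\sqrt q\,\|M\|$. If $x_{bi}^\top$ are the rows of $X_b$, the variational formula for the nuclear norm expresses the constraint as

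$$\begin{bmatrix}t_{bi}&x_{bi}^\top\\x_{bi}&Z_b\end{bmatrix}\succeq0\quad\text{for all }b,i,\qquad\sum_b\Big(\operatorname{tr}Z_b+\sum_it_{bi}\Big)=2m\sqrt q.$$

This uses $nq\le N$ blocks of order at most $k$. □

## 6 Conclusions

Among relaxations of the Stiefel manifold that are fixed in advance and use $N$ convex quadratic inequalities, the optimal gap is $\Theta(\sqrt{m/\log N})$ for $m^2\le N\le e^m$. In this range, auxiliary variables improve the gap by at most a constant factor. The same argument gives the optimal exponent for polyhedral approximations of the density matrices in Gaussian width.

Two questions remain open. For unbounded block orders $k<\log^3N$, we do not know whether $D(k,N)$ can be replaced by $k+\log N$. For quadratic objectives, our upper and lower bounds need not match when $m$ and $\log N$ both grow.
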